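\documentclass[12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}_n}
\newcommand{\oP}{o_{\PP}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\Hn}{\widehat{H}_{\eps;n}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Normality of a Quantile-Density Entropy Estimator:\\
a Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bouzebda, Elhattab, Keziou and Lounis stated a Gaussian
approximation, at the rate $\sqrt n$, for an entropy estimator built on a
smoothed quantile density. That statement is false as printed: two terms are
missing. We restore them and prove the resulting theorem in about a page, under
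weaker hypotheses and for the same general kernels. For convolution kernels we
evaluate both terms. This yields the true limit law of the estimator, and a
modified estimator for which the announced approximation holds. We also show
that no estimator achieves the announced rate with the original centering for
all smooth densities.
\end{abstract}

\section{Introduction and estimation}\label{intro}
Consider a real random variable $X$ with distribution function $F$, whose
density $f$ is positive on $\{x:0<F(x)<1\}$. Write $Q$ for its quantile function
and $q:=Q'=1/f(Q)$ for its quantile density. The substitution $x=Q(t)$ turns the
entropy of \cite{Shannon} into
\[
H(X):=-\int_{\mathbb R}f(x)\log f(x)\,dx=\int_0^1\log q(t)\,dt .
\]
\cite{Vasicek} estimated the last integral by means of spacings. Limit laws for
statistics of this kind are due to \cite{Hall}, \cite{vanEs} and \cite{EHG},
among others. \cite{BEKL}, hereafter [BEKL], used instead the general kernel
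estimators of $q$ studied by \cite{Cheng} and \cite{CP}. Normality of an
estimator of this type is also announced in \cite{BE}. We know that note only
through its abstract, and our comments concern the arXiv text of [BEKL].

Let $X_{1;n}\le\dots\le X_{n;n}$ be the order statistics of $n$ independent
copies $X_1,\dots,X_n$ of $X$, and put $Q_n(t):=X_{\lceil nt\rceil;n}$. Given
kernels $K_n$ and $\sigma$-finite measures $\mu_n$, set
\[
\KK g(t):=\int_{]0,1[}g(x)K_n(t,x)\,d\mu_n(x),\qquad
\widehat Q_n:=\KK Q_n,\qquad \widehat q_n:=\widehat Q_n' .
\]
Fix $\eps\in\,]0,1/2[$, independently of $n$, and let $U(\eps):=[\eps,1-\eps]$.
The target in [BEKL] is
\[
H_\eps(X):=\eps\log q(\eps)+\eps\log q(1-\eps)+\int_{U(\eps)}\log q(t)\,dt .
\]
Its estimator $\Hn(X)$ is the same expression with $\widehat q_n$ in place of
$q$. It is \emph{defined} when $\widehat q_n$ exists and is positive on
$U(\eps)$, with integrable logarithm. The main result of [BEKL], their
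Theorem~2.2, asserts that for suitable Brownian bridges $B_n$,
\begin{equation}\label{claim}
\sqrt n\big(\Hn(X)-H_\eps(X)\big)-\psi_n(\eps)
=\OP\big(\{2\eps\log\eps^{-1}\}^{1/2}\big)+\oP(1),
\end{equation}
where
\[
\psi_n(\eps):=\int_{U(\eps)}J(t)B_n(t)\,dt,\qquad J:=q'/q,
\]
and that the variance of $\psi_n(\eps)$ approaches $\Var\{\log q(F(X))\}$ as
$\eps\to0$.

Relation \eqref{claim} is false, so we cannot prove it as it stands. We prove a
corrected version with the same Gaussian term and the same variance, for every
distribution and kernel sequence allowed by the original hypotheses. The
argument of [BEKL] uses a strong approximation with a rate, a uniform rate for
$\widehat q_n$, and estimates on $\partial K_n/\partial t$, and it ends with an
integration by parts. We integrate by parts \emph{first}. All three ingredients
then become unnecessary, because only $\widehat Q_n$ remains and $\KK$ is an
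averaging operator.

Section~\ref{main} contains the corrected theorem, its consequences and the
counterexamples. Section~\ref{conclusion} describes what is left open. The proofs
are collected in Section~\ref{proofs}.

\section{Main results}\label{main}
We abbreviate $U(\eps)$ to $U$, and write $\|\cdot\|$ and $\|\cdot\|_\infty$ for
the supremum norms on $U$ and on $]0,1[$. The hypotheses of [BEKL] on the
distribution are these.
\begin{enumerate}
\item[(Q.1)] $q$ has two derivatives on $]0,1[$, and $q(0),q(1)\in\,]0,\infty]$.
\item[(Q.2)] $t(1-t)|J(t)|\le\varsigma$ on $]0,1[$, for some constant
$\varsigma$.
\item[(Q.3)] At each endpoint of $]0,1[$, either $q$ is finite, or it grows
monotonically as that endpoint is approached.
\item[(Q.4)] $\EE\{\log^2q(F(X))\}<\infty$.
\end{enumerate}
Their hypotheses on the kernels are the following, with $\alpha,\beta>1/2$.
\begin{enumerate}
\item[(K.1)] For $t\in U$, $K_n(t,\cdot)\ge0$ and $\KK1(t)=1$.
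\item[(K.2)] For some $\delta_n\downarrow0$,
$R_n:=\sup_{t\in U}\int_{|x-t|>\delta_n}K_n(t,x)\,d\mu_n(x)\to0$.
\item[(K.3)] Whenever $g$ has three derivatives on $]0,1[$, $\KK g$ is
differentiable on $U$, and
\[
\|\KK g-g\|=O(n^{-\alpha}),\qquad \|(\KK g)'-g'\|=O(n^{-\beta}).
\]
\end{enumerate}

Let $V_n$ be the empirical quantile function of the uniform variables
$\xi_i:=F(X_i)$, so that $Q_n=Q(V_n)$. The uniform quantile process converges
weakly to a Brownian bridge. By Skorokhod's construction
[\citet[Section 3.1]{SW}], the sample of each size $n$ can therefore be realized
together with a Brownian bridge $B_n$ so that
\begin{equation}\label{donsker}
\sup_{0<t<1}\big|\sqrt n\,(V_n(t)-t)-B_n(t)\big|=\oP(1).
\end{equation}
Any bridges with this property will do, including those of \cite{CR} used in
[BEKL].

Put $\ell:=\log q$. Let $\ell_\eps$ equal $\ell$ on $U$, $\ell(\eps)$ to the left
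of $U$, and $\ell(1-\eps)$ to the right. Thus $H_\eps(X)=\int_0^1\ell_\eps$. As in
[BEKL], $\eta$ and $\vartheta$ denote functions tending to $0$ with $\eps$ such
that
\begin{equation}\label{eta}
\int_0^1(\ell-\ell_\eps)=o(\eta(\eps)),\qquad
\int_0^1(\ell^2-\ell_\eps^2)=o(\vartheta(\eps)).
\end{equation}
Condition (Q.2) gives $|\ell(t)-\ell_\eps(t)|\le2\varsigma\log(\eps/t)$ for
$t<\eps$, and a symmetric bound near $1$. Hence
$\int_0^1(\ell-\ell_\eps)^2\le16\varsigma^2\eps$, so (Q.4) is automatic and such
functions exist.

Finally, let $z_n:=\widehat q_n/q$ and $\phi(z):=z-1-\log z\ge0$. The two terms
missing from \eqref{claim} come from the endpoints and from the curvature of the
logarithm:
\[
L_n:=\eps\sqrt n\,\big\{\log z_n(\eps)+\log z_n(1-\eps)\big\},\qquad
D_n:=\sqrt n\int_U\phi(z_n(t))\,dt .
\]

\begin{theorem}\label{th1}
Suppose that {\rm(Q.1-2)}, {\rm(K.1-2)} and the first bound in {\rm(K.3)} hold,
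with $\alpha>1/2$. On the event where $\Hn(X)$ is defined,
\begin{equation}\label{expansion}
\sqrt n\big(\Hn(X)-H_\eps(X)\big)-\psi_n(\eps)=L_n-D_n+\zeta_n(\eps)+\oP(1),
\end{equation}
where $\zeta_n(\eps):=B_n(1-\eps)-B_n(\eps)$ has the law $N(0,2\eps(1-2\eps))$,
and so is $\OP(\eps^{1/2})$ uniformly in $n$. The variable $\psi_n(\eps)$ is
Gaussian with mean zero, and
\begin{equation}\label{variance}
\Var\psi_n(\eps)=\Var\{\ell_\eps(F(X))\}
=\Var\{\log q(F(X))\}+o\big(\vartheta(\eps)+\eta(\eps)\big).
\end{equation}
\end{theorem}

To evaluate $L_n$ and $D_n$ we turn to convolution kernels.
\begin{enumerate}
\item[(K.4)] $K_n(t,x)\,d\mu_n(x)=h_n^{-1}k((t-x)/h_n)\,dx$, where $k$ is an even
Lipschitz probability density on $\mathbb R$ vanishing outside $[-1,1]$. The
bandwidths satisfy $h_n\le\eps/2$, $nh_n\to\infty$, and $h_n=O(n^{-\nu})$ for
some $\nu>1/4$.
\end{enumerate}
This covers the whole range $1/4<\nu<1$ proposed in Remark~2.4 of [BEKL]. Such
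kernels satisfy (K.1-2). Since $\KK g(t)=\int k(u)g(t-h_nu)\,du$ and $g''$ is
bounded on $U(\eps/2)$, they also satisfy the bounds of (K.3) with $\alpha=2\nu$
and $\beta=\nu$.

Let $E_0,\dots,E_n$ be independent standard exponential variables, and define
\[
w_i(t):=\frac1{nh_n}k\Big(\frac{t-i/n}{h_n}\Big),\qquad
W_n(t):=\sum_{i=1}^{n-1}w_i(t)E_i,\qquad
b_n:=\int_U\EE\,\phi(W_n(t))\,dt .
\]
The number $b_n$ does not depend on $F$. It plays the role of the digamma
corrections for spacing estimators [see \cite{vanEs}]. We drop the endpoint terms
and set
\[
\widetilde H_{\eps;n}(X):=\int_U\log\widehat q_n(t)\,dt+b_n,\qquad
\widetilde H_\eps(X):=\int_U\log q(t)\,dt .
\]
Like $H_\eps(X)$, the target $\widetilde H_\eps(X)$ tends to $H(X)$ as
$\eps\to0$.

\begin{theorem}\label{th2}
Suppose that {\rm(Q.1-2)} and {\rm(K.4)} hold, and let $\kappa:=\int k^2$. Then
\begin{equation}\label{repaired}
\sqrt n\big(\widetilde H_{\eps;n}(X)-\widetilde H_\eps(X)\big)-\psi_n(\eps)
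=\zeta_n(\eps)+\oP(1)=\OP(\eps^{1/2})+\oP(1),
\end{equation}
whereas the original estimator satisfies
\begin{equation}\label{true}
\sqrt{nh_n}\,\big(\Hn(X)-H_\eps(X)\big)\stackrel{d}{\longrightarrow}
N(0,2\eps^2\kappa).
\end{equation}
Moreover $b_n\sim(1-2\eps)\kappa/(2nh_n)$. Hence $b_n$ can be omitted from
\eqref{repaired} if and only if $nh_n^2\to\infty$.
\end{theorem}

\begin{remark}[A counterexample]
Take $X$ uniform on $[0,1]$, any $k$ as in {\rm(K.4)}, and
$h_n=\eps n^{-2/3}/2$. All of {\rm(Q.1-2-3-4)} and {\rm(K.1-2-3)} hold, with
$\alpha=4/3$ and $\beta=2/3$. By \eqref{true}, the absolute value of the left
side of \eqref{claim} tends to infinity in probability, however small $\eps$ is.
The right side is bounded in probability. The same happens for every other
distribution satisfying {\rm(Q.1-2-3-4)}.
\end{remark}

\begin{remark}
In {\rm[BEKL]}, the term $L_n$ is discarded through the assertion
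$\sqrt n\,\|\log z_n\|=\oP(1)$, which \eqref{pointwise} below contradicts. The
term $D_n$ is lost when Slutsky's theorem is applied under the integral sign.
\end{remark}

Our last result shows that the change of centering in \eqref{repaired} is
necessary. Neither a better kernel nor more smoothness can save \eqref{claim}.
Let $\mathcal F$ be the set of densities on $[0,1]$ that are positive and
infinitely differentiable on this closed interval. They all satisfy
(Q.1-2-3-4).

\begin{theorem}\label{th3}
For every $\eps\in\,]0,1/2[$ and every sequence of statistics
$T_n=T_n(X_1,\dots,X_n)$, there is an $f\in\mathcal F$ under which
$\sqrt n\,(T_n-H_\eps(X))$ is not bounded in probability.
\end{theorem}

\section{Concluding remarks and future works}\label{conclusion}
The Gaussian term and the variance found in [BEKL] correctly describe the
integral part of their estimator. The endpoint terms are pointwise density
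estimates, and they converge more slowly.

Theorem~\ref{th1} holds for general kernels, but we have evaluated $D_n$ only
under (K.4). For other kernels, $D_n=\oP(1)$ as soon as
$\|\widehat q_n-q\|=\oP(n^{-1/4})$, because $\phi(z)\sim(z-1)^2/2$ at $z=1$. The
Gaussian kernel mentioned in [BEKL] has mass less than one on $]0,1[$, so it does
not satisfy (K.1) as printed. Of our results, only Theorem~\ref{th3} applies to
it as stated. A limit law centered at $H(X)$ itself would require $\eps$ to
decrease with $n$, a case we do not treat.

\section{Proofs}\label{proofs}
Besides \eqref{donsker}, we use two classical facts on the uniform order
statistics $\xi_{i;n}$. The first is the identity of \cite{Daniels}:
\begin{equation}\label{daniels}
\PP\big(\xi_{i;n}\ge\lambda i/n\ \text{ for }i=1,\dots,n\big)=1-\lambda,
\qquad 0<\lambda<1 .
\end{equation}
Its use for controlling tails is familiar from the theory of $L$-statistics
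[see \cite{SW}]. The second is the usual tool for spacing statistics [see
\cite{Pyke}]. With $S_n:=E_0+\dots+E_n$,
\begin{equation}\label{spacings}
(\xi_{i;n})_{1\le i\le n}\stackrel{d}{=}
\big((E_0+\dots+E_{i-1})/S_n\big)_{1\le i\le n}.
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
Put $Y_n:=\sqrt n\,(\widehat Q_n-Q)$. When the estimator is defined,
$\widehat Q_n$ is increasing and everywhere differentiable on $U$, hence
absolutely continuous there. The identity $\log z=z-1-\phi(z)$ and an integration
by parts give
\[
\sqrt n\big(\Hn(X)-H_\eps(X)\big)-L_n+D_n=\int_U\frac{Y_n'}{q}
=\Big[\frac{Y_n}{q}\Big]_\eps^{1-\eps}+\int_UJ\,\frac{Y_n}{q}.
\]
The right side is a fixed linear functional of $Y_n$, bounded for $\|\cdot\|$,
and its value at $qB_n$ is $\zeta_n(\eps)+\psi_n(\eps)$. So \eqref{expansion}
will follow from $\|Y_n-qB_n\|=\oP(1)$.

Choose a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $U$ and to
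$0$ outside $U(\eps/2)$. With $\rho_n:=\sqrt n\,(Q_n-Q)$ and $Z_n:=\chi qB_n$, we
have on $U$
\[
Y_n-qB_n=\sqrt n\,(\KK Q-Q)+\KK(\chi\rho_n-Z_n)+(\KK Z_n-Z_n)
+\KK\big((1-\chi)\rho_n\big).
\]
We bound the four terms in the norm $\|\cdot\|$.

The first is $O(n^{1/2-\alpha})=o(1)$, by (K.3) with $g=Q$.

The second is at most $\|\chi\rho_n-Z_n\|_\infty$, by (K.1). The mean value
theorem gives $\rho_n(x)=q(s)\sqrt n\,(V_n(x)-x)$ with $s$ between $x$ and
$V_n(x)$. As $q$ is uniformly continuous on $U(\eps/4)$, this term is $\oP(1)$ by
\eqref{donsker}.

The third is at most
$\sup_{|x-t|\le\delta_n}|Z_n(x)-Z_n(t)|+2R_n\|Z_n\|_\infty$, by (K.1-2). This is
$\oP(1)$, because $Z_n$ has uniformly continuous paths and its law does not
depend on $n$.

For the fourth, fix $\lambda\in\,]0,1/2[$ and apply \eqref{daniels} to the
$\xi_i$ and to the $1-\xi_i$. With probability at least $1-2\lambda$, the
interval $[\lambda x,\,1-\lambda(1-x)]$ contains $V_n(x)$ for every
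$x\in\,]0,1[$. It also contains $x$. Since $Q$ is increasing, on this event
\[
(1-\chi)|\rho_n|\le\sqrt n\,g,\quad\text{where}\quad
g(x):=(1-\chi(x))\big\{Q(1-\lambda(1-x))-Q(\lambda x)\big\}.
\]
The function $g$ is nonrandom, has three derivatives, and vanishes on $U$. By
(K.1) and (K.3), the fourth term is then at most
$\sqrt n\,\|\KK g\|=O(n^{1/2-\alpha})$. As $\lambda$ is arbitrary, it is
$\oP(1)$. This proves \eqref{expansion}.

The variables $\zeta_n(\eps)$ and $\psi_n(\eps)$ are bounded linear functionals of
$B_n$, hence centered Gaussian. The covariance $\min(s,t)-st$ of $B_n$ gives the
variance of $\zeta_n(\eps)$. It is also the covariance of the process
$t\mapsto\mathbf 1\{\xi_1>t\}$. Therefore
\[
\Var\psi_n(\eps)=\Var\int_U\ell'(t)\mathbf 1\{\xi_1>t\}\,dt
=\Var\ell_\eps(\xi_1)=\int_0^1\ell_\eps^2-\Big(\int_0^1\ell_\eps\Big)^2,
\]
and \eqref{variance} follows from \eqref{eta}.\hfill$\Box$

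\bigskip\noindent{\bf Proof of Theorem \ref{th2}.}
Write $h:=h_n$ and $m:=nh$, so that $m\to\infty$ and $\sqrt n\,h^2\to0$. We take
$n$ large throughout. We shall check that the estimator is almost surely defined,
and that
\begin{equation}\label{goal}
D_n=\sqrt n\,b_n+\oP(1),\qquad
\sqrt h\,L_n\stackrel{d}{\longrightarrow}N(0,2\eps^2\kappa),\qquad
mb_n\to(1-2\eps)\kappa/2 .
\end{equation}
This suffices. Subtracting $L_n-\sqrt n\,b_n$ from both sides of
\eqref{expansion} gives \eqref{repaired}. Multiplying \eqref{expansion} by
$\sqrt h$ gives \eqref{true}, since $\sqrt m\,b_n\to0$. As \eqref{goal} concerns
only the law of the sample, we may assume equality in \eqref{spacings}.

\smallskip\noindent\emph{Reduction to exponential variables.}
For $t\in U$, at most $2m+1$ of the weights $w_i(t)$ are nonzero. Each of these
is $O(1/m)$ and has $|i/n-t|\le h$. Their sum is a Riemann sum of $k$ with mesh
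$1/m$, so it equals $1+O(1/m)$, uniformly in $t$. Writing $Q_n$ as $X_{1;n}$ plus
the sum of its jumps, we get
\[
\widehat q_n(t)=\sum_{i=1}^{n-1}w_i(t)\,n(X_{i+1;n}-X_{i;n})
=\frac n{S_n}\sum_{i=1}^{n-1}w_i(t)\,q(s_i)E_i ,
\]
where $s_i\in[\xi_{i;n},\xi_{i+1;n}]$ comes from the mean value theorem. In
particular $\widehat q_n$ is almost surely continuous and positive on $U$. We have
$n/S_n=1+\OP(n^{-1/2})$, and $\max_i|s_i-i/n|=\OP(n^{-1/2})$ by \eqref{donsker}.
Since $\log q$ is Lipschitz on $U(\eps/4)$ and all summands are nonnegative,
uniformly on $U$,
\begin{equation}\label{ratio}
z_n(t)=\big(1+\OP(n^{-1/2})\big)\sum_iv_i(t)E_i,\qquad
v_i(t):=w_i(t)\frac{q(i/n)}{q(t)} .
\end{equation}
As $v_i(t)=w_i(t)(1+O(h))$, this also gives $z_n=W_n(1+\theta_n)$ with
$\|\theta_n\|=\OP(h+n^{-1/2})$.

\smallskip\noindent\emph{The term $D_n$.}
The moment bounds that follow are uniform in $t\in U$. In the expansion of
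$\EE\{\sum_iw_i(t)(E_i-1)\}^8$, only products in which no index occurs exactly
once survive. There are $O(m^4)$ of them, each of size $O(m^{-8})$. Thus
$\EE(W_n(t)-1)^8=O(m^{-4})$.

For some $c>0$, we have $k\ge c$ on an interval of length $2c$. So $W_n(t)$ is at
least $c/m$ times a sum of $j:=\lfloor cm\rfloor$ of the $E_i$. Such a sum has
moment of order $-4$ equal to $1/\{(j-1)(j-2)(j-3)(j-4)\}$, whence
$\EE\,W_n(t)^{-4}=O(1)$. From $\log z\ge1-1/z$ we get $\phi(z)\le(z-1)^2/z$, and
the Cauchy--Schwarz inequality yields
\begin{equation}\label{moment}
\EE\,\phi(W_n(t))^2\le\big\{\EE(W_n(t)-1)^8\;\EE\,W_n(t)^{-4}\big\}^{1/2}
=O(m^{-2}).
\end{equation}
The variables $W_n(s)$ and $W_n(t)$ are independent when $|s-t|>2h$. Hence
$\sqrt n\int_U\phi(W_n)$, whose mean is $\sqrt n\,b_n$, has variance
$O(nh\,m^{-2})=O(1/m)$. Finally, the identity
$\phi(ab)=\phi(a)+\phi(b)+(a-1)(b-1)$ shows that
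\begin{align*}
D_n-\sqrt n\int_U\phi(W_n)
&=\sqrt n\int_U\phi(1+\theta_n)+\sqrt n\int_U(W_n-1)\theta_n\\
&=\OP\big(\sqrt n\,h^2+n^{-1/2}\big)+\OP\big(h^{1/2}+m^{-1/2}\big)=\oP(1),
\end{align*}
where we used $\EE\int_U|W_n-1|=O(m^{-1/2})$. This proves the first part of
\eqref{goal}.

\smallskip\noindent\emph{The term $L_n$ and the constant $b_n$.}
Fix $t\in U$. Comparison of Riemann sums with integrals, and the symmetry of $k$,
give
\[
\sum_iv_i(t)=\int k(u)\frac{q(t-hu)}{q(t)}\,du+O(1/m)=1+O(h^2+1/m)
=1+o(m^{-1/2}).
\]
Likewise $m\sum_iv_i(t)^2\to\kappa$, while $\max_iv_i(t)=O(1/m)$. By Lindeberg's
theorem, $\sqrt m\,(\sum_iv_i(t)E_i-1)$ converges in law to $N(0,\kappa)$. Since
$m/n\to0$, relation \eqref{ratio} gives
\begin{equation}\label{pointwise}
\sqrt m\,\log z_n(t)=\sqrt m\,\Big(\sum_iv_i(t)E_i-1\Big)+\oP(1)
\stackrel{d}{\longrightarrow}N(0,\kappa).
\end{equation}
The sums for $t=\eps$ and $t=1-\eps$ are independent once $2h<1-2\eps$. The
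second part of \eqref{goal} follows.

The same computation with $q$ constant shows that $\sqrt m\,(W_n(t)-1)$ converges
in law to $N(0,\kappa)$. So $m\phi(W_n(t))$ converges in law to $\kappa/2$ times
the square of a standard normal variable. By \eqref{moment}, its mean tends to
$\kappa/2$ and is bounded uniformly in $t$. Integration over $U$ gives the last
part of \eqref{goal}.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{th3}.}
Lower bounds for estimating a density at a point are classical [see
\cite{Farrell}]. We use Le Cam's two-point method, preceded by the category
argument of the uniform boundedness principle.

With $x_0:=Q(\eps)$ and $x_1:=Q(1-\eps)$, the target is
\[
H_\eps(f)=-\eps\log f(x_0)-\eps\log f(x_1)-\int_{x_0}^{x_1}f\log f .
\]
It is continuous on $\mathcal F$ for the topology of the Fr\'echet space
$C^\infty[0,1]$. Being open in a closed hyperplane of that space, $\mathcal F$ is
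a Baire space. By Fatou's lemma, the sets
\[
A_M:=\big\{f\in\mathcal F:\ \PP_f\big(\sqrt n\,|T_n-H_\eps(f)|>M\big)\le1/4
\text{ for all }n\ge M\big\},\qquad M=1,2,\dots,
\]
are closed in $\mathcal F$. If the theorem fails, they cover $\mathcal F$, so
some $A_M$ has an interior point $f$.

Take a smooth even function $g_0$, supported in $[-1,1]$, with $\int g_0=0$ and
$g_0(0)=3Mf(x_0)/\eps$. For $0<\tau<\min(x_0,x_1-x_0)$, put
$g(x):=g_0((x-x_0)/\tau)$ and $f_n:=f+n^{-1/2}g$. Then $f_n\in A_M$ for large
$n$. As $g$ integrates to zero on each side of $x_0$, the density $f_n$ has the
same quantiles $x_0$ and $x_1$ as $f$. Consequently
\[
\lim_{n\to\infty}\sqrt n\,\big(H_\eps(f)-H_\eps(f_n)\big)
=3M+\int_{x_0}^{x_1}g\,(1+\log f)=3M+O(\tau).
\]
Also $\gamma:=\int g^2/f=O(\tau)$. Fix $\tau$ so small that the limit exceeds
$2M$ and $e^\gamma-1<1/4$.

For large $n$, the event $\{\sqrt n\,|T_n-H_\eps(f)|\le M\}$ implies
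$\sqrt n\,|T_n-H_\eps(f_n)|>M$. Its probability is therefore at least $3/4$ under
$f$ and at most $1/4$ under $f_n$. But under $f$, the likelihood ratio of the two
samples has mean $1$ and variance $(1+\gamma/n)^n-1<1/4$. By the Cauchy--Schwarz
inequality, the two probabilities differ by less than $1/2$, a
contradiction.\hfill$\Box$

\end{document}
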